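# Solving for Equilibria in Extensive-Form Games with Overlapping Information by Sparse Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to find approximate Bayes-Nash equilibria of general-sum extensive-form games using a number of simulations that does not depend on how many values the players' types and signals can take. The games are finite, have perfect recall, and may have any number of players. A signal may be shown to any group of players at any time. We make two assumptions. First, information is *closed*: whoever observes a signal also observes the signals from which it was generated. Second, the simulator is seeded and can hold a closed set of signals fixed while redrawing the rest. Suppose that payoffs lie in $[0,1]$, each player observes at most $r$ signals, and the game tree without the signals has $M$ pairs of an information set and an action. Then $(2^rM/\epsilon)^{O(2^r)}$ simulations of that tree, in preprocessing and at each decision, suffice to play an ex ante $\epsilon$-equilibrium. Its welfare is at least that of the best exact equilibrium, minus $\epsilon$. This bound is polynomial for each fixed $r$, although the running time is exponential in it.

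We transform the game into a team problem and then simplify that problem by rounds of sampled best responses. We also show that closure cannot be dropped, and that estimating the best equilibrium welfare requires an exponent that grows at least linearly in $r$. The method has a consequence outside game theory: for dense graphs and hypergraphs of fixed uniformity, every vertex-sampling property tester yields a distance estimator with only polynomial loss.

## 1 Introduction

An extensive-form game (EFG) can be large because its players have many moves, or because nature has many. In a sequential auction, for example, a short bidding protocol may be played by bidders whose valuations and appraisals range over enormous sets. For a single agent who observes the state, the second source of size is harmless: the sparse sampling algorithm of Kearns, Mansour and Ng [17] plans near-optimally at a cost independent of the number of states.

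Greenwald, Li and Sodomka [13] brought simulation-based planning to EFGs of imperfect information. They reduce a best response to a Markov decision process, learn that process by simulation, and iterate in search of an equilibrium. They point out that independent private types make the learning more economical, and that sparse sampling would require a simulator able to resample partway through a play. Their sample bound depends on nature's branching factor. Their search need not converge, and it can only find pure equilibria. This raises a question. If the simulator can resample, and nature's moves have a suitable independence structure, can we always find an *equilibrium* at a cost independent of the number of types?

The obstacle is consistency. A player who receives a signal that appeared in no earlier simulation must work out what to do. Other players who saw parts of the same information must make matching calculations, even if they face several equilibria. All of these calculations must also agree, on average, with the predictions of players who saw something else. When observations overlap, there need be no public state at which the game splits into smaller ones.

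We answer the question affirmatively for every pattern of overlap, provided that information is closed (Theorem 1). For a fixed number of observed signals per player, the number of simulations is polynomial in $M$ and $1/\epsilon$. Payoffs may depend on the signals arbitrarily; no continuity is assumed. The output is an ordinary profile of behavioral strategies, and the guarantee holds against a deviator who knows all of the algorithm's random choices.

The proof has two steps. We first construct a *team problem*, in which all agents minimize one loss, and whose near-optimal policies encode near-equilibria. We then replace the agents who observe the most signals by simulated best responses. The information that those responses require can be supplied by agents who observe fewer signals. After $r$ such rounds, only one short string remains to be chosen, and we choose it by exhaustive search.

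The second step applies to team problems in general. In particular, it gives a polynomial relation between testing a dense graph property and estimating the distance to it (Corollary 8). The best general relation known to us is doubly exponential [10].

Section 2 defines the games and states the main result. Section 3 transforms them into team problems. Section 4 solves team problems and gives lower bounds. Section 5 treats hypergraphs, Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Games with Closed Information

We describe a game in two parts. A network generates nature's large random variables, and a tree contains everything else.

### 2.1 Signal Networks

**Definition 1** (Signal network). A *signal network* is a directed acyclic graph on a finite set $V$ of *sources*. Each source $v$ has a finite set of outcomes, encoded as strings of known length, and a deterministic *sampler* $F_v$. Given a vector $\xi=(\xi_v)$ of independent uniformly random seed strings, the network generates the *scenario* $x=(x_v)$ by
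$$x_v=F_v(x_{\mathrm{parents}(v)},\xi_v).$$
A set $S\subseteq V$ is *closed* if it contains the parents of each of its members.

For a closed set $S$ and outcomes $\alpha$ on $S$, let $x[S,\alpha,\xi]$ be the scenario obtained by setting $x_S=\alpha$ and generating the other outcomes from $\xi$. Two properties follow directly from the definition.

- **(P1)** If $\Pr[x_S=\alpha]>0$ and $\xi$ is freshly drawn, then $x[S,\alpha,\xi]$ has the distribution of $x$ given $x_S=\alpha$.
- **(P2)** If $S'$ is also closed, then $x[S,\alpha,\xi]$ and $x[S\cap S',\alpha_{S\cap S'},\xi]$ agree on $S'$.

### 2.2 Games and Simulators

**Definition 2** (Game with closed information). A *game* consists of:

- a signal network;
- a finite game tree with perfect recall, called the *skeleton*, with actions $A(h)$ at each information set $h$;
- for each $h$, a set $S_h\subseteq V$ of observed sources, where $S_g\subseteq S_h$ whenever $g$ precedes $h$ and belongs to the same player;
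- for each scenario $x$, a move at every chance node of the skeleton, and a payoff $u_i(z,x)\in[0,1]$ for each player $i$ at each leaf $z$;
- an objective $w(z,x)\in[0,1]$, which we call *welfare* (for example, the average payoff).

The game has *closed information* if every $S_h$ is closed. We write
$$M=\sum_h|A(h)|,\qquad r=\max_h|S_h|.$$

Nature draws $x$, and the skeleton is then played. At $h$, the player to move knows $h$ and $x_{S_h}$. A behavioral profile $\sigma$ therefore specifies distributions $\sigma(\cdot\mid h,x_{S_h})$. Let $U_i(\sigma)$ and $W(\sigma)$ denote expected payoff and expected welfare.

**Definition 3** (Approximate equilibrium). A profile $\sigma$ is an *$\epsilon$-Bayes-Nash equilibrium* ($\epsilon$-BNE) if $U_i(\sigma_i',\sigma_{-i})\le U_i(\sigma)+\epsilon$ for every player $i$ and every strategy $\sigma_i'$.

The game is a finite EFG with perfect recall, so exact equilibria exist. Let $W^*$ be the largest welfare of an exact equilibrium.

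Closure restricts only the signals. Information that travels through the skeleton, such as bids, prices and the outcomes of small chance moves, is unrestricted. Sources that nobody observes are also unrestricted and do not count toward $r$. Here are three examples.

1. In a sequential auction with independent types and finitely many bids, the sources are the types and $r=1$. Values may be interdependent, and the auctioneer may disclose any part of the bidding history.
2. In a stochastic game with observed states and actions, there is one source for each action history, namely the state reached. Here $r$ is the horizon.
3. Three firms bid for a tract after three independent surveys, and each firm has read a different pair of surveys. Here $r=2$. Any two firms can share an arbitrarily large amount of information, although no survey is public.

**Definition 4** (Simulator). A *simulator call* takes a closed set $S$, outcomes $\alpha$ on $S$, and seeds $\xi$. It returns $x[S,\alpha,\xi]$, together with the chance moves, payoffs and welfare throughout the skeleton in that scenario.

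Thus a call is one pass over the skeleton. An algorithm knows the skeleton, the graph of the network and the sets $S_h$. It learns everything else through calls.

This is stronger access than the root-only simulation of [13]. Some such access is needed: if types can only be drawn at random, a small sample says nothing about the payoffs of most types.

### 2.3 Main Result

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. There is a randomized algorithm that, given a game with closed information, makes at most $Q\log^2(2/\delta)$ simulator calls, where*
$$Q=(2^rM/\epsilon)^{O(2^r)}.$$
*It outputs a number $\hat W$ and a deterministic program. The program computes a distribution $\sigma(\cdot\mid h,x_{S_h})$ from $(h,x_{S_h})$ with at most $Q$ calls. With probability at least $1-\delta$:*

1. *$\sigma$ is an $\epsilon$-BNE;*
2. *$W(\sigma)\ge W^*-\epsilon$;*
3. *$|\hat W-W(\sigma)|\le\epsilon$.*

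The constant in the exponent is absolute. The bound does not involve the sizes of the outcome sets, and it depends on the number of players only through $M$. Each player runs the program alone and randomizes privately.

The theorem bounds simulations. Our running time is exponential in $Q$, and polynomial in the size of the game's known structure and the lengths of the strings handled. Time polynomial in $M/\epsilon$ should not be expected, since the case $r=0$ already contains bimatrix games [7].

## 3 From EFGs to Team Problems

### 3.1 Team Problems

In a team problem, agents observe overlapping parts of a scenario and send messages. Agents who observe the same thing must send the same message. Labels specify what counts as the same thing.

**Definition 5** (Team problem). A *team problem* consists of:

- A signal network with labeled sources. Sources with the same label have the same outcome set and sampler, and their ordered lists of parents carry the same labels.
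- A family $\mathcal O$ of closed sets, called *sites*. Every closed subset of a site is a site, and the sources within a site have distinct labels.
- A message length $B\ge1$.
- A loss $\Phi(x,\mathbf s)\in[0,1]$, where $\mathbf s$ assigns a message in $\{0,1\}^B$ to each site.

The *order* of the problem is the size of its largest site.

The *view* at site $o$ is $\alpha_o(x)=\{(\mathrm{label}(v),x_v):v\in o\}$. A *policy* $y$ maps views to messages. We write
$$\Phi(x,y)=\Phi\big(x,(y(\alpha_o(x)))_{o\in\mathcal O}\big),\qquad \mathrm{val}(y)=\mathbb E\,\Phi(x,y),\qquad \mathrm{opt}=\min_y\mathrm{val}(y).$$

A site *fits* a view $\alpha$ if it has the same set of labels. All sites that fit $\alpha$ display it with the same probability, which we denote by $P(\alpha)$. A *query* specifies a site $o$, a view $\alpha$ that it fits, and seeds $\xi$. It returns $x=x[o,\alpha,\xi]$ and the whole table $\Phi(x,\cdot)$. Taking $o=\emptyset$ gives an ordinary random scenario.

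### 3.2 EFG to Team Problem Transformation

We ask the team to announce a strategy profile together with the value of each action. The loss then checks whether those values are correct.

Fix a profile $\sigma$ and an information set $h$ of player $i$. Suppose that, in scenario $x$, player $i$ makes with certainty her own moves leading to $h$, takes action $a$ there, and otherwise everyone follows $\sigma$. Let $Y^\sigma(h,a,x)\in[0,1]$ be her expected payoff, counting only plays that pass through $h$. The *counterfactual value* [22] of $a$ is
$$v^\sigma(h,a,\alpha)=\mathbb E\big[Y^\sigma(h,a,x)\mid x_{S_h}=\alpha\big].$$
Let $W(\sigma,x)$ be the expected welfare in scenario $x$.

**Definition 6** (Team problem of a game). Set $J=\lceil12M^2/\epsilon^2\rceil$ and $\lambda=\epsilon^2/(8M)$.

- **Network.** Draw a scenario $x$. For each $h$, use fresh seeds to draw another scenario $x^h=x[S_h,x_{S_h},\xi^h]$. Formally, we add a copy of $V\setminus S_h$ for each $h$, and label every source by its name in $V$.
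- **Sites.** Within each of these scenarios, take the copy of every set $S_g$ and all of its closed subsets.
- **Messages.** A message at a view $\alpha$ with label set $S$ contains, for every $h$ with $S_h=S$, a distribution $\sigma(\cdot\mid h,\alpha)$ and *claims* $c(h,\cdot,\alpha)\in[0,1]^{A(h)}$. All entries are multiples of $1/J$, and the distribution is supported on actions with the largest claim. An ill-formed string is read as a fixed well-formed one.
- **Loss.** Abbreviating $c(h,a,x_{S_h})$ to $c_{ha}$, put
$$\ell=\sum_{h,a}\big(c_{ha}-Y^\sigma(h,a,x)\big)\big(c_{ha}-Y^\sigma(h,a,x^h)\big)-\lambda W(\sigma,x),\tag{1}$$
and let $\Phi=(\ell+M+1)/(2M+1)$.

This problem has order $r$, at most $2^rM(M+1)$ sites, and message length $B=O(M\log J)$. A query costs at most $M+1$ simulator calls. Indeed, to fix a site inside $x^h$, we first generate $x$ with the shared part of that site fixed. We then generate the other scenarios, fixing the rest of the site in $x^h$. Each set held fixed is closed.

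**Theorem 2.** *Any policy of this team problem with $\mathrm{val}(y)\le\mathrm{opt}+\epsilon^3/(48M^2)$ encodes an $\epsilon$-BNE $\sigma$ with $W(\sigma)\ge W^*-\epsilon$.*

The proof is in Appendix A. Because messages encode distributions, a deterministic team policy can describe a mixed equilibrium.

## 4 A Best-Response Approach to Solving Team Problems

### 4.1 Sampling Algorithm

Consider a team problem of order $j\ge1$, with at most $K$ sites and message length $B$. We construct from it a random problem of order $j-1$.

Imagine starting from an optimal policy and letting the views of size $j$ best-respond in small batches. Each view estimates its loss from $m$ simulations. The policy should remain nearly optimal, because two views from one batch rarely occur together.

To compute its response, a view at site $o$ needs the messages sent at the other sites $o'$ of each simulation. By (P2), once the seeds are fixed, the message at $o'$ depends only on the part of the view in $o\cap o'$. This is a strictly smaller view. We can therefore store the message there as a *hint*.

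**Definition 7** (Reduced problem). Given $\gamma\in(0,1)$, set
$$L=\lceil4K^2/\gamma\rceil,\qquad m=\lceil4K^2B/\gamma^2\rceil.$$
Draw a universal hash function $\mathrm{batch}$ from views of size $j$ to $\{1,\dots,L\}$, so that two distinct views collide with probability at most $1/L$. Independently, draw seed vectors $\xi_{b,l}$ for $b\le L$ and $l\le m$.

- The reduced problem has the same network and keeps the sites of size less than $j$.
- A new message consists of an old message and one $B$-bit hint for each index $(b,l,o,o')$, where $b\le L$, $l\le m$, and $o\ne o'$ are old sites with $|o|=j$.
- A new policy $y'$ is *decoded* into an old policy $\mathrm{Dec}(y')$. At a view of size less than $j$, discard the hints. At a view of size $j$, run Algorithm 1.
- The new loss is the old loss of the decoded messages.

Below, $\alpha|_{o\cap o'}$ is the part of $\alpha$ whose labels occur in $o\cap o'$.

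> **Algorithm 1: Sampled Best Response**
>
> **Input:** a view $\alpha$ of size $j$, and the messages of $y'$ at the smaller views contained in $\alpha$.
>
> 1. Set $b\leftarrow\mathrm{batch}(\alpha)$, and $\hat G(s)\leftarrow0$ for all $s\in\{0,1\}^B$.
> 2. For each site $o$ that fits $\alpha$, and each $l=1,\dots,m$:
>    - Query the scenario $x=x[o,\alpha,\xi_{b,l}]$.
>    - Let $\mu\ge1$ be the number of sites whose view in $x$ is $\alpha$.
>    - For each $s$, form $\mathbf s$ by giving message $s$ to those $\mu$ sites. Give every other site $o'$ the hint $(b,l,o,o')$ in $y'(\alpha|_{o\cap o'})$. Add $\Phi(x,\mathbf s)/(m\mu)$ to $\hat G(s)$.
> 3. Return the lexicographically first minimizer of $\hat G$.

If $\alpha$ is the view at some site, each $\alpha|_{o\cap o'}$ is the view at a proper closed subset of that site, because a label determines its parents' labels. Hence the new loss depends only on the scenario and the new messages, as required.

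The queries in Algorithm 1 do not depend on the hints. Consequently, one query to the reduced problem, including its entire table, costs at most $1+K^2m$ queries to the old problem.

**Theorem 3.** *The optimum $\mathrm{opt}'$ of the reduced problem always satisfies $\mathrm{opt}'\ge\mathrm{opt}$, and $\mathbb E[\mathrm{opt}']\le\mathrm{opt}+\gamma$.*

The proof is in Appendix B.

### 4.2 Sample Complexity

After $r$ reductions, only the empty site remains, and a policy is a single string. One common sample suffices to compare all such strings. This gives the following result, also proved in Appendix B.

**Theorem 4.** *Consider a team problem of order $r$, with $K$ sites and message length $B$. For $\eta,\delta\in(0,1/2)$, there is an algorithm that makes at most $T\log^2(2/\delta)$ queries, where $T=(KB/\eta)^{O(2^r)}$. With probability at least $1-\delta$, it returns an estimate of $\mathrm{opt}$ within $\eta$ and a policy of value at most $\mathrm{opt}+\eta$. The policy is a deterministic program that uses at most $T$ queries per view.*

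*Proof of Theorem 1.* Apply Theorem 4 to Definition 6, with $\eta=\epsilon^3/(48M^2)$ and failure probability $\delta/2$. Theorem 2 gives the first two claims. For the third, average $W(\sigma,x)$ over $O(\epsilon^{-2}\log(2/\delta))$ fresh scenarios. Each requires at most $M$ runs of the program. The bounds on $K$, $B$ and the cost of a query in Section 3.2 give the stated $Q$. ∎

Two lower bounds limit how far Theorem 1 can be improved. The first shows that its exponent must grow with $r$. When all payoffs equal the welfare, a profile of greatest welfare is an equilibrium, so Theorem 1 estimates $W^*$ within $2\epsilon$.

**Theorem 5** (Dependence on $r$). *Let $r\ge1$ and $\epsilon\le1/20$. Consider one-shot common-payoff games with $r+1$ players, two actions each, and $r+1$ independent sources of which each player observes $r$. An algorithm that estimates $W^*$ within $2\epsilon$ with probability at least $2/3$ in all such games needs at least $\frac12(10\epsilon)^{-(r+2)/2}$ calls in the worst case.*

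The second shows that a single observed set that is not closed can make even a best response expensive.

**Theorem 6** (Necessity of closure). *Fix a directed acyclic graph, a set $S$ of its vertices that is not closed, and an even number $D$. There is a distribution over one-player games on this graph with one information set, which observes $S$, two actions, and at most $D$ outcomes per source, with the following property. Any algorithm that makes at most $D/4$ calls, in preprocessing and play combined, falls short of the optimal payoff by at least $1/4$ in expectation.*

Both are proved in Appendix C.

## 5 An Application to Dense Hypergraphs

Fix $r\ge2$. Let $G$ be an $r$-uniform hypergraph on $N$ vertices, accessed by asking whether an $r$-set is an edge. Let $\chi$ color all $r$-sets with $B$-bit strings.

A *$q$-vertex check*, where $q\ge r$, draws $q$ vertices independently and uniformly. It examines the edges and colors among them and returns a number in $[0,1]$. Let $\mathrm{opt}(G)$ be its smallest expected output over all colorings $\chi$. Choosing $\chi$ is a team problem in which each agent observes $r$ vertices.

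**Theorem 7.** *For every $q$-vertex check and $\eta\in(0,1/2)$, the value $\mathrm{opt}(G)$ can be estimated within $\eta$, with probability at least $2/3$, using $(qB/\eta)^{O(r2^r)}$ edge queries.*

The distance between two hypergraphs on the same vertices is the fraction of $r$-sets on which they differ. A *$q$-vertex $\epsilon$-tester* for a nonempty property $\mathcal P$ examines the edges among $q$ random vertices. It accepts members of $\mathcal P$ and rejects hypergraphs at distance more than $\epsilon$ from $\mathcal P$, each with probability at least $2/3$. For graph properties, restricting to such testers costs only a polynomial [12].

**Corollary 8.** *If $\mathcal P$ has a $q$-vertex $\epsilon$-tester, where $\epsilon<1/2$, then the distance from $G$ to $\mathcal P$ can be estimated within $2\epsilon$, with probability at least $2/3$, using $(q/\epsilon)^{O(r2^r)}$ edge queries. For graphs, this is $(q/\epsilon)^{O(1)}$.*

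The proofs are in Appendix D.

## 6 Related Work

Sparse sampling is due to Kearns, Mansour and Ng [17]. Kearns, Mansour and Singh [18] extend it to general-sum stochastic games. In their model the state is observed by everyone, and the players follow a common run of the algorithm. Becker and Sunberg [6] remove the dependence on the number of hidden states in partially observable games, but their guarantee depends on the number of observations. Seeded simulators are used for policy search by Ng and Jordan [21].

For simulation from the root, Bai et al. [4] and Fiegel et al. [8] give near-optimal bounds for zero-sum EFGs. These bounds necessarily grow with the number of information sets, and hence with the number of types. We know of no earlier simulation bound, independent of the number of signal values, for general-sum equilibria under arbitrary overlap of observed signals. Myerson and Reny [20] study the existence of equilibria in games where each player observes some coordinates of nature's move.

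Our proof uses several established ideas. Exhaustive search over the labels of a sample is due to Arora, Karger and Karpinski [2] and to Goldreich, Goldwasser and Ron [11]. The latter also update vertices in small batches, starting the analysis from an optimal solution. Aaronson, Impagliazzo and Moshkovitz [1] use sampled best responses for cooperative games with independent questions, which are team problems of order one. Our addition is to treat the sampled labels as the messages of a new team problem of lower order, which allows the argument to be repeated when observations overlap. The counterfactual decomposition is from Zinkevich et al. [22], and the two scenarios in Equation (1) are Baird's double sampling [5]. Theorem 5 uses the number-on-the-forehead information structure [3].

Fischer and Newman [9] proved that testable graph properties have distance estimators, with a tower-type loss. Gishboliner, Kushnir and Shapira [10] study whether the loss can be polynomial. They obtain a doubly exponential loss in general and an exponential one for hereditary properties. Joos et al. [14] prove the qualitative statement for hypergraphs. Optimizing a check over colorings is a form of the nondeterministic testing of Lovász and Vesztergombi [19]. For hypergraphs, Karpinski and Markó proved that a constant sample suffices [15], and later gave tower-type bounds [16].

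## 7 Conclusion

With closed information and a seeded simulator that can resample, approximate equilibria can be found and played at a simulation cost independent of the number of types. This holds for general-sum games with any number of players and any pattern of shared signals. It also covers mixed equilibria and the optimization of welfare.

Several limitations remain. The guarantee is ex ante, so it does not give sequential rationality at every information set. The parameter $M$ can be exponential in the horizon, and the computation is exhaustive. Finally, our bounds on the exponent do not match: it lies between $\Omega(r)$ and $O(2^r)$. We do not know whether an exponent polynomial in $r$ is possible.

## A Proof of Theorem 2

### A.1 Counterfactual Values

For an information set $h$ of player $i$, let $\pi^{\sigma_i}(h,x)$ be the product of the probabilities of her own moves leading to $h$. By perfect recall and the nesting of her observed sets, this depends on $x$ only through $x_{S_h}$.

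**Lemma 1.** *For every profile $\sigma$ and deviation $\sigma_i'$,*
$$U_i(\sigma_i',\sigma_{-i})-U_i(\sigma)=\sum_{h\text{ of }i}\mathbb E\Big[\pi^{\sigma_i'}(h,x)\sum_a\big(\sigma_i'-\sigma_i\big)(a\mid h,x_{S_h})\,v^\sigma(h,a,x_{S_h})\Big].$$

*Proof.* Switch from $\sigma_i$ to $\sigma_i'$ one skeleton information set at a time, predecessors first. When $h$ is switched, its predecessors use $\sigma_i'$ and its successors still use $\sigma_i$. The change in payoff in scenario $x$ is therefore the displayed summand with $Y^\sigma(h,a,x)$ in place of $v^\sigma$. The other factors depend only on $x_{S_h}$. Condition on $x_{S_h}$ and sum over $h$. ∎

**Lemma 2.** *Some equilibrium $\sigma^*$ of welfare $W^*$ is supported on maximizers of $v^{\sigma^*}(h,\cdot,\alpha)$ for every $h$ and every $\alpha$ of positive probability.*

*Proof.* Start with any equilibrium of welfare $W^*$. Process each player's information sets from the leaves upward. At each $(h,\alpha)$ where her own reach probability $\pi$ is zero, replace her behavior by an action of largest counterfactual value.

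These replacements change no player's own reach probability of any node in any scenario. They therefore preserve equilibrium, welfare, and the other players' counterfactual values. Her values at $h$ depend on her own behavior only after $h$, so later replacements do not disturb earlier ones.

Now consider $(h,\alpha)$ with positive own reach probability. If she put positive probability on a non-maximizing action, Lemma 1 would give a profitable deviation at that pair alone. ∎

### A.2 The Loss

Given $x_{S_h}$, the scenarios $x$ and $x^h$ are independent and identically distributed, by (P1). Hence every policy satisfies
$$\mathbb E\,\ell=R-\lambda W(\sigma),\qquad R=\sum_{h,a}\mathbb E\big(c(h,a,x_{S_h})-v^\sigma(h,a,x_{S_h})\big)^2.\tag{2}$$

**Lemma 3.** *The profile encoded by any policy is a $2\sqrt{MR}$-BNE.*

*Proof.* Fix $(h,\alpha)$ and suppress it from the notation. Since $\sigma$ is supported on the largest claims,
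$$\max_av^\sigma(a)-\sum_a\sigma(a)v^\sigma(a)\le2\max_a|c(a)-v^\sigma(a)|.$$
Reach probabilities lie in $[0,1]$. Thus Lemma 1 bounds the gain from any deviation by $2\sum_h\mathbb E\max_a|c-v^\sigma|$. By the Cauchy–Schwarz inequality, this is at most $2\sqrt{MR}$. ∎

**Lemma 4.** *Some policy has $\mathbb E\,\ell\le-\lambda W^*+\lambda\epsilon/2$.*

*Proof.* Take $\sigma^*$ from Lemma 2. Round its probabilities down to multiples of $1/J$, and give the remainder to an action in its support. Call the result $\sigma$. Define the claims by rounding $v^{\sigma^*}$ down to multiples of $1/J$. Rounding down preserves maximizers, so the messages are well formed.

The distribution at $h$ changes by at most $|A(h)|/J$ in total variation. A play visits each information set at most once. So the welfare and every $Y(h,a,x)$ change by at most $M/J$. It follows that
$$W(\sigma)\ge W^*-\frac MJ\ge W^*-\frac\epsilon4,\qquad R\le\frac{M(M+1)^2}{J^2}\le\frac{\epsilon^4}{36M}\le\frac{\lambda\epsilon}4.$$
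Substitute these bounds into (2). ∎

To finish, observe that $(2M+1)\epsilon^3/(48M^2)\le\lambda\epsilon/2$. By Lemma 4, a policy as in Theorem 2 satisfies
$$R-\lambda W(\sigma)\le-\lambda W^*+\lambda\epsilon.$$
Since $R\ge0$, we have $W(\sigma)\ge W^*-\epsilon$. Since $W(\sigma)-W^*\le1$, we also have $R\le2\lambda=\epsilon^2/(4M)$. Lemma 3 completes the proof. ∎

## B Proofs of Theorems 3 and 4

### B.1 Proof Plan

Every reduced policy $y'$ has the same value as $\mathrm{Dec}(y')$. This proves $\mathrm{opt}'\ge\mathrm{opt}$.

For the other inequality, we start from an optimal old policy and update one batch at a time by sampled best responses. Lemma 5 bounds the effect of sampling, and Lemma 6 bounds the effect of simultaneous updates. Lemma 7 shows that the final policy is the decoding of a reduced policy. The optimal starting policy is used only in this analysis.

### B.2 One Round of Best Responses

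Let $y_{\alpha\leftarrow s}$ be the policy $y$ with its message at $\alpha$ replaced by $s$. Let $\mu(x,\alpha)$ count the sites whose view in $x$ is $\alpha$, and let $K_\alpha$ count the sites that fit $\alpha$. For a view of size $j$, define
$$g_\alpha(s,y,\xi)=\sum_{o\text{ fits }\alpha}\frac{\Phi(x[o,\alpha,\xi],\,y_{\alpha\leftarrow s})}{\mu(x[o,\alpha,\xi],\alpha)}\in[0,K_\alpha],\qquad G_\alpha(s,y)=\mathbb E_\xi\,g_\alpha(s,y,\xi).$$

Changing the message at $\alpha$ affects only scenarios in which $\alpha$ occurs. In such a scenario, $\sum_o\mathbf 1[\alpha_o(x)=\alpha]/\mu(x,\alpha)=1$. Thus (P1) gives
$$\mathrm{val}(y_{\alpha\leftarrow s})-\mathrm{val}(y)=P(\alpha)\big(G_\alpha(s,y)-G_\alpha(y(\alpha),y)\big).\tag{3}$$

Let $y^0$ be optimal. For $b=1,\dots,L$ and each $\alpha$ in batch $b$, let $s_\alpha$ be the lexicographically first minimizer of
$$\hat G_\alpha(s)=\frac1m\sum_{l=1}^mg_\alpha(s,y^{b-1},\xi_{b,l}).$$
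Obtain $y^b$ from $y^{b-1}$ by making all the replacements $\alpha\leftarrow s_\alpha$ in batch $b$. Let
$$\Delta_\alpha=\mathrm{val}(y^{b-1}_{\alpha\leftarrow s_\alpha})-\mathrm{val}(y^{b-1})$$
be the effect that one replacement would have alone.

**Lemma 5.** $\mathbb E\sum_\alpha\Delta_\alpha\le K\sqrt{B/m}$.

*Proof.* Condition on the hash function, fix $\alpha$ in batch $b$, and condition on the seeds of earlier batches. This fixes $y^{b-1}$, which we omit from the notation. Each $\hat G_\alpha(s)$ is now an average of $m$ independent variables in $[0,K_\alpha]$ with mean $G_\alpha(s)$.

Put $s^0=y^{b-1}(\alpha)$. Since $\hat G_\alpha(s_\alpha)\le\hat G_\alpha(s^0)$,
$$G_\alpha(s_\alpha)-G_\alpha(s^0)\le\max_s\big(G_\alpha(s)-\hat G_\alpha(s)\big)+\big(\hat G_\alpha(s^0)-G_\alpha(s^0)\big).$$
The last term has mean zero. By Hoeffding's lemma, the maximum over $2^B$ messages has expectation at most $K_\alpha\sqrt{B\ln2/(2m)}$.

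Now apply (3). The sum $\sum_\alpha P(\alpha)K_\alpha$ is the number of sites of size $j$, which is at most $K$. ∎

**Lemma 6.** $\mathbb E\big[\mathrm{val}(y^L)-\mathrm{val}(y^0)-\sum_\alpha\Delta_\alpha\big]\le2K^2/L$.

*Proof.* Fix a scenario $x$, and let $k_b$ count the distinct views from batch $b$ that occur in it. Consider
$$\Phi(x,y^b)-\Phi(x,y^{b-1})-\sum_{\alpha\text{ in batch }b}\big(\Phi(x,y^{b-1}_{\alpha\leftarrow s_\alpha})-\Phi(x,y^{b-1})\big).$$
This is zero if $k_b\le1$. Otherwise it is at most $1+k_b\le3\binom{k_b}2$. These bounds hold for every choice of seeds.

The sum $\sum_b\binom{k_b}2$ counts the pairs of distinct views in $x$ that share a batch. Its expectation over the hash function is at most $\binom K2/L$. Sum over $b$ and average over $x$. ∎

### B.3 Storing the Hints

**Lemma 7.** *For every choice of hash function and seeds, there is a reduced policy $y'$ with $\mathrm{Dec}(y')=y^L$.*

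*Proof.* Let $\beta$ be a view of size less than $j$. Use $y^0(\beta)=y^L(\beta)$ as the old message in $y'(\beta)$. If $o\cap o'$ fits $\beta$, set the hint $(b,l,o,o')$ to
$$y^{b-1}\big(\alpha_{o'}(x[o\cap o',\beta,\xi_{b,l}])\big).$$
Set all other hints to zero.

Now run Algorithm 1 on a view $\alpha$ in batch $b$. Suppose $o$ fits $\alpha$ and $o'\ne o$. Because $|o'|\le j=|o|$, we have $|o\cap o'|<j$, so the required hint exists. By (P2), it equals
$$y^{b-1}\big(\alpha_{o'}(x[o,\alpha,\xi_{b,l}])\big).$$
Thus the messages $\mathbf s$ formed by the algorithm are exactly those sent by $y^{b-1}_{\alpha\leftarrow s}$ in the simulated scenario. The algorithm computes $\hat G_\alpha$ and returns $s_\alpha=y^L(\alpha)$. ∎

Lemmas 5–7 give
$$\mathbb E[\mathrm{opt}']\le\mathbb E\,\mathrm{val}(y^L)\le\mathrm{opt}+K\sqrt{B/m}+2K^2/L\le\mathrm{opt}+\gamma.$$
This proves Theorem 3. ∎

### B.4 Choosing Parameters

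We now prove Theorem 4. Apply the reduction $r$ times, with fresh randomness and $\gamma=\eta/(4(r+1))$. For the problem of order $j$, let $B_j$ be the message length, $m_j$ the sample size in its reduction, and $\mathrm{opt}_j$ its optimum.

1. **Message lengths.** Put $C=26K^6/\gamma^3$. We have $B_r=B$ and
$$B_{j-1}\le B_j(1+Lm_jK^2)\le CB_j^2.$$
Therefore $CB_j\le(CB)^{2^{r-j}}$.

2. **Query costs.** Define $T_r=1$ and $T_{j-1}=(1+K^2m_j)T_j$. A query at order $j$ costs at most $T_j$ original queries. Since $1+K^2m_j\le CB_j$, we get $T_0\le(CB)^{2^r}$.

3. **Decoding.** To evaluate the fully decoded policy at a view, decode the at most $K$ views contained in it, in order of increasing size. This costs at most $\sum_{j=1}^rK^2m_jT_j\le T_0$ queries. The program stores the final string, the hash functions and the seeds, so it is deterministic.

4. **Accuracy.** By Theorem 3, $\mathrm{opt}_0-\mathrm{opt}$ is nonnegative and has expectation at most $\eta/4$. By Markov's inequality, it is at most $\eta/2$ with probability at least $1/2$. Repeat the whole construction independently $t=\lceil\log_2(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the $t2^{B_0}$ candidate policies has value at most $\mathrm{opt}+\eta/2$.

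5. **Selection.** Query each of the $t$ final problems at $O((B_0+\log(t/\delta))/\eta^2)$ fresh scenarios. Each query gives the loss of every string. By Hoeffding's inequality and a union bound, all empirical values are accurate within $\eta/4$ with probability at least $1-\delta/2$. Return the empirically best candidate and its empirical value. Both are within $\eta$ of $\mathrm{opt}$.

A site of size $r$ has at least $r+1$ closed subsets, so $r+1\le K$. Hence $C$ is polynomial in $K/\eta$, and the total number of queries is $(KB/\eta)^{O(2^r)}\log^2(2/\delta)$. ∎

## C Proofs of Theorems 5 and 6

### C.1 Dependence on the Number of Signals

Put $k=r+1$ and $p=10\epsilon$. The scenario is uniform on $\{1,\dots,D\}^k$. Player $j$ observes $x_{-j}$, that is, every coordinate except the $j$th, and chooses $a_j\in\{-1,1\}$. Everyone receives 1 if $\prod_ja_j=f(x)$, and 0 otherwise. A simulator call reveals one value of $f$.

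Mark each point independently with probability $p$, and consider two distributions of $f$.

- **Null.** All values of $f$ are independent fair signs, independent of the marks.
- **Planted.** Draw independent uniformly random sign functions $g_1,\dots,g_k$. At marked points, $f(x)=\prod_jg_j(x_{-j})$. Elsewhere, the values are independent fair signs.

Let $D\to\infty$. There are $2^{kD^{k-1}}$ pure profiles. In the null case, each has a payoff that averages $D^k$ independent fair bits. Hoeffding's inequality and a union bound give $W^*\le1/2+o(1)$ with probability $1-o(1)$. In the planted case, playing $(g_j)$ gives $W^*\ge1/2+5\epsilon-o(1)$ with probability $1-o(1)$. An estimator therefore distinguishes the cases with advantage at least $1/3-o(1)$.

Call a nonempty set of points *even* if it meets every axis-parallel line in an even number of points.

**Lemma 8.** *For a fixed set $A$ of $Q$ points, the probability that its marked points contain an even set is at most $Q^2p^{k+1}$.*

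*Proof.* Take a nonempty $A'\subseteq A$. Let $d_j(x)$ count the points of $A'$ on the line through $x$ in direction $j$. For $X$ uniform on $A'$, the chain rule for entropy gives
$$\mathbb E\sum_j\log d_j(X)=\sum_jH(X_j\mid X_{-j})\le H(X)\le\log Q.$$
So some $x\in A'$ has $\prod_jd_j(x)\le Q$. Order $A$ by repeatedly removing such a point.

Suppose $x$ is the first point of a marked even set. Then $x$ is marked, and each of its $k$ lines contains a later marked point. These lines meet only at $x$. With the degrees taken at the time $x$ is removed, this event has probability at most $p\prod_j(p\,d_j(x))\le Qp^{k+1}$. Sum over $x$. ∎

Fix the algorithm's random choices, and assume without loss of generality that it queries exactly $Q$ distinct points. If a set of points contains no even set, their incidence vectors with the lines are linearly independent over $\mathbb F_2$. The products $\prod_jg_j(x_{-j})$ at those points are then independent fair signs.

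Consequently, given the marks, any transcript whose marked queries contain no even set has probability $2^{-Q}$ in both cases. The total variation distance between transcripts is at most the null probability that the marked queries contain an even set. In the null case the queries are independent of the marks, so Lemma 8 applies.

For large $D$, we obtain $Q^2p^{k+1}\ge1/4$. This proves Theorem 5. ∎

### C.2 Information That Is Not Closed

Choose $v\in S$ with a parent $u\notin S$. Let $x_u$ be uniform on $\{1,\dots,D\}$, and let $x_v=\rho(x_u)$ for a uniformly random permutation $\rho$. All other sources are constant. The player receives 1 for guessing the parity of $x_u$, and 0 otherwise. Since $x_v$ determines $x_u$, the optimal payoff is 1.

A call evaluates $\rho$ at no more than one point. Give the algorithm $x_v$ before preprocessing, and let it evaluate exactly $Q\le D/4$ distinct points. These changes can only help it.

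It finds the preimage of $x_v$ with probability $Q/D$. Otherwise, the preimage is uniform among the $D-Q$ remaining points, of which at most $D/2$ have any given parity. Its expected payoff is therefore at most
$$\frac QD+\Big(1-\frac QD\Big)\frac{D/2}{D-Q}=\frac12+\frac QD\le\frac34.$$
This proves Theorem 6. ∎

## D Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* A randomized check can be replaced by its expectation over its own coins. Put $t=\lceil8q^2/\eta\rceil$. If $N<8qt/\eta$, read all of $G$, which is within the stated bound. Otherwise, divide the vertices into $t$ parts whose sizes differ by at most one.

Form a team problem with $t$ independent sources, all with different labels. Source $j$ is a uniform vertex of part $j$. The sites are all sets of at most $r$ sources, so there are at most $(t+1)^r$ of them. The message at a view of size $r$ is the color of the corresponding $r$-set. The loss is the output of the check, averaged over all sequences of $q$ distinct sources. A team query needs at most $t^r$ edge queries.

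Every coloring restricts to a policy, and every policy extends to a coloring. The vertex sequence examined by the team is within total variation distance
$$q^2/t+qt/N\le\eta/4$$
of $q$ independent uniform vertices. The first term accounts for choosing distinct parts, and the second for their unequal sizes. Thus the team optimum is within $\eta/4$ of $\mathrm{opt}(G)$. Apply Theorem 4 with accuracy $\eta/2$ and $\delta=1/3$. ∎

*Proof of Corollary 8.* If $N<4r^2/\epsilon$, read all of $G$. Otherwise, regard a one-bit coloring $\chi$ as a second hypergraph.

Define a check as follows. Run the tester on $\chi$ independently $O(\log(1/\epsilon))$ times, so that the majority errs with probability at most $\epsilon/4$. Draw $r$ further vertices. Return 1 if the majority rejects, or if these vertices form an $r$-set on which $G$ and $\chi$ differ. Otherwise return 0.

Let $d$ be the distance from $G$ to $\mathcal P$. Taking $\chi$ to be a nearest member of $\mathcal P$ shows that $\mathrm{opt}(G)\le d+\epsilon/4$.

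Conversely, if $\chi$ is more than $\epsilon$ from $\mathcal P$, the expected output is at least $1-\epsilon/4\ge d-\epsilon/4$. Otherwise, $\chi$ is at distance at least $d-\epsilon$ from $G$, and the expected output is at least $d-\epsilon-r^2/N\ge d-5\epsilon/4$.

Hence $|\mathrm{opt}(G)-d|\le5\epsilon/4$. Apply Theorem 7 with $\eta=\epsilon/2$. ∎
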